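# THE NUMBER OF LOCAL MINIMA OF *STRESS* ON A LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent methods of multidimensional scaling minimize the *STRESS* function along lines. For $n$ objects, a nonconstant restriction of *STRESS* to a line has at most $n(n-1)/2+1$ local minima, and this number is attained in every embedding dimension. Noise lowers the exponent from 2 to 3/2. Suppose that the dimension is fixed and that the dissimilarities have independent bounded relative errors with densities at most $1/\sigma$. Then, with high probability, no line has more than $n^{3/2}/\sigma$ minima of inverse polynomial relative depth, up to logarithmic factors. For $n^{-1/2}\le\sigma\le1/2$ this order is attained with unit weights and metric dissimilarities.

**Key words:** multidimensional scaling, line search, local minima, smoothed analysis.

**1. Introduction.** Multidimensional scaling represents $n$ objects by points $x_1,\dots,x_n\in R^m$ whose Euclidean distances $d_{ij}(X)$ approximate given dissimilarities $\delta_{ij}>0$. The points are found by minimizing the *STRESS* function

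$$f(X)=\sum_{i<j}w_{ij}\,(d_{ij}(X)-\delta_{ij})^2,\qquad w_{ij}>0. \tag{1}$$

A descent method works with the restrictions $\varphi(t)=f(X+tS)$. We exclude translations $S$, for which $\varphi$ is constant. Extending de Leeuw (1984), Žilinskas (1996) proved that if a line contains a point of differentiability of $f$, then all local minima on it are such points. He based a conjugate gradient algorithm on exact minimization of $\varphi$, and left open whether $\varphi''>0$ along the search directions. We ask how many local minima $\varphi$ can have, and how many of them survive errors in the data.

Earlier work treats multimodality and hardness in the whole configuration space (Defays, 1978; Demaine *et al.*, 2021). Much of it concerns the criterion with squared distances (Žilinskas and Podlipskytė, 2003; Song *et al.*, 2024; Yan and Zhao, 2026), which is only a quartic polynomial on a line. For (1), general Wronskian estimates (Koiran *et al.*, 2015) give a bound of order $n^6$. The closest problem is Conjecture 1.9 of Gabrielov *et al.* (2007), on the critical points of a potential of point charges restricted to a line. Its case with exponent $3/2$ implies the upper bound of Theorem 1 below. We recall a recent announcement of a proof of that conjecture through a statement like our Lemma 1, but cannot give the reference. The lemma is therefore proved here without a claim of priority. Sections 3–5 do not use it.

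In the present paper the worst case is determined exactly (Section 2), and an approximate global minimum of $\varphi$ is shown to be cheap to compute (Section 3). The main result (Sections 4 and 5) concerns randomly perturbed data, in the spirit of Spielman and Teng (2004). It holds for all lines simultaneously, so it covers the search directions of any algorithm, although these depend on the data. It counts only minima of relative depth at least $\varepsilon$, and its dependence on $\varepsilon$ is polylogarithmic. The letters $C,c$ denote positive absolute constants.

**2. The worst case is one minimum more than the number of pairs.** Number the pairs $(i,j)$ by $k=1,\dots,M$, where $M=n(n-1)/2$, and write $x_k=x_i-x_j$, $s_k=s_i-s_j$. Let $\delta_k=\xi_k\bar\delta_k$ with $0\le\xi_k\le1$, and put $W=\sum w_k\bar\delta_k^2$. Until Section 4 all $\xi_k$ equal 1.

An affine change of $t$ *normalizes* the line so that $\sum w_k\|s_k\|^2=1$ and $\sum w_k(x_k,s_k)=0$. Then

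$$\varphi(t)=\mathrm{const}+t^2-2\sum_k\xi_kc_kD_k(t),\qquad D_k(t)=\sqrt{(t-a_k)^2+h_k^2}, \tag{2}$$

where $c_k=w_k\bar\delta_k\|s_k\|$ and $h_k\ge0$. Away from collisions of points,

$$F(t):=\tfrac12\varphi'(t)=t-\sum_k\xi_kc_ku_k(t),\qquad u_k(t)=\frac{t-a_k}{D_k(t)}. \tag{3}$$

The functions $u_k$ are nondecreasing and $|u_k|\le1$. We put $u_k=0$ where $D_k=0$.

**Lemma 1.** *Let $(a_k,h_k)$, $k=1,\dots,r$, be distinct points with $h_k>0$. If the polynomials $l_k$ of degree at most one are not all zero, then $\sum l_k(t)D_k(t)^{-3}$ has at most $2r-1$ real zeros.*

*Proof.* Suppose that $t_1,\dots,t_{2r}$ are distinct zeros. The square matrix of the values of $D_k^{-3}$ and $tD_k^{-3}$ at these points is singular. Hence there are numbers $e_j$, not all zero, with

$$\sum_je_jD_k(t_j)^{-3}=\sum_je_jt_jD_k(t_j)^{-3}=0\quad\text{for all }k.$$

This says that the $2r$ points $(a_k,\pm h_k)$ are critical points of

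$$U(a,h)=\sum_je_j\big((a-t_j)^2+h^2\big)^{-1/2}.$$

The function $U$ is the Newtonian potential of collinear charges in $R^3$, restricted to a plane through their axis.

We count winding numbers of $\nabla U$. Suppose that the leading nonconstant term of $U$ at a point, or at infinity, is $\rho^\beta g(\theta)$ in polar coordinates, where $g$ has $2q$ zeros, all simple. In the polar frame its gradient is proportional to $(\beta g,g')$. So $\nabla U\ne0$ on small, respectively large, circles, and the winding number is $1-q\operatorname{sign}\beta$. There are four cases.

1) At a nonzero charge $q=0$, and the winding number is 1.
2) At a critical point off the axis, the equation $U_{aa}+U_{hh}+U_h/h=0$ makes the leading term a plane harmonic polynomial of degree $q\ge2$. The winding number is at most $-1$.
3) At a critical point on the axis, the leading term is a multiple of $\rho^qP_q(\cos\theta)$, with $P_q$ a Legendre polynomial and $q\ge2$. The winding number is at most $-1$.
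4) At infinity the leading term is a multiple of $\rho^{-q-1}P_q(\cos\theta)$. The winding number is at least 1.

Thus the critical points are finite in number, and addition of the winding numbers gives $1\le2r-2r$, a contradiction. ∎

**Theorem 1.** *STRESS has at most $M+1$ local minima on a line. For every $n\ge2$, every $m$ and all positive weights, some positive dissimilarities and some line give exactly $M+1$.*

*Proof.* Between collisions, (2) coincides with a nonconstant analytic function on $R$, so its local minima are strict. Suppose that there are $M+2$ of them. They persist under a small change of (2) which makes all $h_k$ positive and all points $(a_k,h_k)$ distinct. Then $F$ has alternating signs at $2M+4$ points. Hence

$$F'=1-\sum c_kh_k^2D_k^{-3}$$

has alternating signs at $2M+3$ points. These signs persist if the constant 1 is replaced by $H^3(t^2+H^2)^{-3/2}$ with $H$ large. The resulting sum of $M+1$ terms has $2M+2$ zeros, contrary to Lemma 1.

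For the second statement let the points move along one coordinate axis, $x_i(t)=4^i-2^it$. The collision times $2^i+2^j$ are distinct, and all $h_k=0$. After normalization, order the pairs so that $a_1<\dots<a_M$ and choose

$$\tau_0<a_1<\tau_1<\dots<a_M<\tau_M,\qquad\tau_0=-\tau_M.$$

Define $\delta_k$ by $c_k=(\tau_k-\tau_{k-1})/2$. By (3), $F(t)=t-\tau_k$ near $\tau_k$, so every $\tau_k$ is a local minimum. ∎

Almost as many minima can occur in the first step of a gradient method.

COROLLARY. *For unit weights and $n\ge3$ there are positive dissimilarities and an open set of starting points whose antigradient rays contain at least $(n-1)(n-2)/2+1$ local minima.*

*Proof.* Keep the above motion for $i<n$ and put $x_n(t)=b-2^nt$. Add a common velocity so that $\sum s_i=0$. Do not normalize, and put $A=\sum s_k^2$. Interlace the collision times $a_k$ of the first $n-1$ points with numbers $0=\tau_0<a_1<\tau_1<\cdots$. For these pairs put $\delta_k=A(\tau_k-\tau_{k-1})/(2|s_k|)$.

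Determine $\delta_{in}$ from the equation $\partial f/\partial x_i=0$ at $t=0$. Then also $\partial f/\partial x_n=0$, by translation invariance. We have $\delta_{in}=b+O(1)$ as $b\to\infty$. So for large $b$ these numbers are positive, and point $n$ collides with the others only after the last $\tau_k$.

Before the first collision $\nabla f=2ntS$. Therefore the antigradient at $t=-1$ points along $S$. Moreover $\varphi'(t)=2A(t-\tau_k)$ near each $\tau_k$. These strict minima persist under small changes of the starting point. ∎

**3. Global minimization on a line.** Rescale the data so that $W=1$. The Cauchy–Schwarz inequality gives $\sum c_k\le1$. Hence $\varphi$ decreases for $t\le-1$ and increases for $t\ge1$.

Let $1/\eta\ge30$ be an integer and put $\ell=\log(1/\eta)$. By *smoothing* we mean the replacement of each $h_k$ in (2) by $\max(h_k,\eta)$. It changes any increment of $\varphi$ by at most $2\eta$.

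**Lemma 2.** *On the interval $|t-t_0|\le D_k(t_0)/4$, the Taylor polynomial of $u_k$ at $t_0$ of degree $r$ has error at most $3\cdot2^{-r}$.*

*Proof.* Both zeros of $(z-a_k)^2+h_k^2$ lie at distance $D=D_k(t_0)$ from $t_0$. In the complex disc $|z-t_0|\le D/2$ the function $u_k$ is therefore analytic, with $|u_k|\le(3D/2)/(D/2)=3$. Apply Cauchy's estimates. ∎

The following algorithm uses the tree expansion idea of Greengard and Rokhlin (1987).

**Theorem 2.** *For $0<\varepsilon\le1/2$, a point with $\varphi(t)\le\min\varphi+\varepsilon W$ can be found with $O(mn^2+n^2\log^C(2/\varepsilon))$ arithmetic operations, comparisons and square roots.*

*Proof.* Take $\eta$ of order $\varepsilon$, compute (2), and smooth it. Start with the interval $[-1,1]$ and the list of all pairs.

On the current interval, remove from the list each pair to which Lemma 2 applies at the midpoint. Add its Taylor polynomial of degree $O(\ell)$, multiplied by $c_k$, to the polynomial inherited from the parent interval. If the list is not empty, bisect the interval.

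There are $O(\ell)$ levels, and each pair stays in $O(1)$ lists per level. So we obtain $O(M\ell)$ intervals, on each of which a polynomial approximates $F$ within $\eta$. Integration from left to right approximates $\varphi$ within $O(\eta)$, up to a constant. On each interval, locate the critical points of the approximation within $\eta$ by Sturm sequences and bisection, at a cost polynomial in $\ell$. Choose the best of these points and the endpoints. ∎

**4. Noise leaves about $n^{3/2}$ minima on the worst line.** Let the weights and the numbers $\bar\delta_k>0$ be arbitrary. Let the factors $\xi_k$ be independent random variables in $[0,1]$ with densities at most $1/\sigma$. Necessarily $\sigma\le1$.

For a line $L$, denote by $\nu_\varepsilon(L)$ the largest $r$ for which there are points $t_0<t_1<\dots<t_{2r}$ with

$$\varphi(t_{2i-1})+\varepsilon W\le\min\{\varphi(t_{2i-2}),\varphi(t_{2i})\},\qquad i=1,\dots,r. \tag{4}$$

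This is the number of minima of relative depth at least $\varepsilon$. We again take $W=1$.

We first estimate the oscillation of one smoothed function (3), with a probability tail strong enough to be summed over all essentially different lines. Write

$$F(t)=t-(\xi,\gamma(t)),\qquad\gamma(t)=(c_ku_k(t))_{k\le M}\in R^M.$$

Let $G$ be the grid of step $\eta^2$ in $[-1,1]$. Since $|F'|\le1/\eta$, the values of $F$ at neighbouring grid points differ by at most $\eta$.

A *passage* is an interval with endpoints in $G$ such that $F\ge\eta$ at its left end, $F\le-\eta$ at its right end, and $|F|\le2\eta$ at all its grid points. Every descent of $F$ on the grid from at least $\eta$ to at most $-\eta$ contains a passage. Let $Z$ be the largest number of disjoint passages.

For an interval $I$, let $K(I)$ be the set of those $k$ for which $u_k$ increases by at least 1 on $I$. Put

$$\mu(I)=\Big(\sum_{k\in K(I)}c_k^2\Big)^{1/2}.$$

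Since $|u_k|<1$ after smoothing, intervals with disjoint interiors have disjoint sets $K(I)$.

The next lemma restricts where the curve $\gamma$ can be close to a subspace of small dimension. Its proof uses the standard trace bound for rank (see Alon, 2009).

**Lemma 3.** *Let $V\subset R^M$ be a subspace of dimension at most $p$, where $p\ge1$, and let $y>0$. The set $T=\{t\in G:\operatorname{dist}(\gamma(t),V)\le y\}$ can be covered by at most $26p$ disjoint closed intervals $I$ with endpoints in $T$ and $\mu(I)<4y$.*

*Proof.* Start at the first uncovered point of $T$, and extend the interval to the last point of $T$ which keeps $\mu<4y$. One-point intervals are allowed. Repeat until $T$ is covered, and let $\alpha_1<\dots<\alpha_{q+1}$ be the left ends. Then the intervals $I_i=[\alpha_i,\alpha_{i+1}]$ satisfy $\mu_i:=\mu(I_i)\ge4y$.

Let $e_i$ have coordinates $c_k/\mu_i$ on $K(I_i)$ and zero elsewhere. These vectors are orthonormal. Consider the $q\times q$ matrix

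$$B_{ij}=\big(e_i,\gamma(\alpha_{j+1})-\gamma(\alpha_j)\big)/\mu_i.$$

Its entries are nonnegative, its diagonal entries are at least 1, and its row sums are at most 2. Thus $\|B\|_F\le2\sqrt q$.

Replace each vector $\gamma(\alpha_{j+1})-\gamma(\alpha_j)$ by its projection on $V$, which moves it by at most $2y$. This gives a matrix $B'$ of rank at most $p$. By Bessel's inequality, each column of $B-B'$ has norm at most $1/2$. Therefore

$$\tfrac12q\le\operatorname{tr}B'\le\sqrt p\,\|B'\|_F\le\tfrac52\sqrt{pq},$$

and $q\le25p$. ∎

**Lemma 4.** *Let $V$ be as in Lemma 3 and $s(t)=\operatorname{dist}(\gamma(t),V)$. There are numbers $\omega_V(t)\ge0$, $t\in G$, independent of $\xi$, such that*

$$\sum_{t\in G}\omega_V(t)\min\{1,\eta/s(t)\}\le C\ell\sqrt{pM}, \tag{5}$$

$$\sum_{t\in G:\ |F(t)|\le2\eta}\omega_V(t)\ge Z-Cp\ell^3\quad\text{for all }\xi\in[0,1]^M. \tag{6}$$

*Proof.* Use the $O(\ell)$ *levels* $y=\eta,2\eta,4\eta,\dots$, ending with the first one that is at least 1. Note that $s(t)\le1$. For each level take the cover of Lemma 3. If the step $[t,t+\eta^2]$ lies in a covering interval $I$, put

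$$r_y(t)=\sum_{k\in K(I)}c_k\big(u_k(t+\eta^2)-u_k(t)\big),$$

and otherwise put $r_y(t)=0$. The sets $K(I)$ of one level are disjoint, so

$$\sum_tr_y(t)\le2\sum_I\sum_{k\in K(I)}c_k\le2\sqrt M\Big(\sum_I\mu(I)^2\Big)^{1/2}\le41\,y\sqrt{pM}.$$

Define $\omega_V(t)$ as the sum of $r_y(t)/\eta$ over those levels for which $y=\eta$ or $s(t)>y/2$. Each level contributes at most $82\sqrt{pM}$ to the left side of (5). This proves (5).

To prove (6), fix $\xi$ and a covering interval $I$. On $I$ write $F=g-R$, where

$$R=\sum_{k\in K(I)}\xi_kc_ku_k$$

is nondecreasing. Let $\rho(t)$ be the distance from $t\in I$ to the ends of $I$. We claim that

$$D_k(t)\ge\tfrac12\max\{\rho(t),\eta\},\qquad t\in I,\quad k\notin K(I). \tag{7}$$

The bound by $\eta$ comes from smoothing, and the bound by $\rho(t)$ is clear if $a_k\notin I$. If $a_k\in I$, then $h_k>\rho(a_k)$, since otherwise $u_k$ would increase by at least $\sqrt2$ on $I$. Hence $\rho(t)\le|t-a_k|+h_k\le2D_k(t)$, which gives (7).

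Divide $I$, geometrically towards its ends, into $O(\ell)$ parts, each of length at most $\frac14\max\{\rho(t_0),\eta\}$, where $t_0$ is its midpoint. By (7) and Lemma 2, on each part $g$ is within $\eta/4$ of a polynomial of degree $O(\ell)$. Divide further into *pieces* on which this polynomial is monotone. All covering intervals of all levels give $O(p\ell^3)$ pieces in total.

Take $Z$ disjoint passages. Assign to each passage $J$ the lowest level $y$ such that $s\le y$ at some grid point of $J$. Then $J$ meets a covering interval of this level. Also, either $y=\eta$ or $s>y/2$ at all grid points of $J$.

Discard the $O(p\ell^3)$ passages that contain an end of a piece. Each remaining passage lies in a single piece of its level. A piece with a nonincreasing polynomial contains at most one passage, because $F$ cannot rise there by more than $\eta/2$. Discard these passages too.

On each passage $J$ still left, $F$ falls by at least $2\eta$, while $g$ falls by at most $\eta/2$. Thus $R$ rises by at least $\eta$. The sum of $r_y(t)/\eta$ over the steps in $J$ is therefore at least 1. All these terms are included in $\omega_V$, and $|F|\le2\eta$ at the corresponding points. This proves (6). ∎

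We use Theorem 1.1 of Rudelson and Vershynin (2015): if the coordinates of a random vector are independent and have densities at most $1/\sigma$, then its orthogonal projection on any $q$-dimensional subspace has density at most $(C/\sigma)^q$. The argument below is modelled on the moment method for local times of random walks.

**Lemma 5.** *For every integer $p\ge1$,*

$$\Pr\big\{Z>C\big(p\ell^3+\ell\sqrt{pM}/\sigma\big)\big\}\le e^{-p}.$$

*Proof.* For a sequence $t_1,\dots,t_p\in G$, let $V_j$ be the span of $\gamma(t_1),\dots,\gamma(t_{j-1})$, and put $\lambda_j=\operatorname{dist}(\gamma(t_j),V_j)$. Then

$$\Pr\{|F(t_j)|\le2\eta\text{ for all }j\}\le(C/\sigma)^p\prod_j\min\{1,\eta/\lambda_j\}. \tag{8}$$

Indeed, keep only the indices with $\lambda_j>\eta$. The corresponding vectors $\gamma(t_j)$ are linearly independent, and their Gram–Schmidt lengths are at least $\lambda_j$. The event confines the projection of $\xi$ on their span to a parallelepiped of volume at most $\prod(4\eta/\lambda_j)$, taken over these indices. The density bound gives (8).

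Now put

$$\Phi=\sum_{t_1,\dots,t_p\in G}\ \prod_{j=1}^p\omega_{V_j}(t_j)\,\mathbf 1\{|F(t_j)|\le2\eta\}.$$

Sum first over $t_p$, then over $t_{p-1}$, and so on. From (6) we get $\Phi\ge(Z-Cp\ell^3)_+^p$. From (8) and (5) we get $\mathbf E\Phi\le(C\ell\sqrt{pM}/\sigma)^p$. Markov's inequality completes the proof. ∎

It remains to pass from one line to all lines. We use the bound of Warren (1968), in the form of Pollack and Roy (1993): $q$ real polynomials of degree at most $d$ in $v$ variables have at most $(Cdq)^v$ sign patterns, zero signs included.

**Theorem 3.** *Let $\delta_{ij}=\xi_{ij}\bar\delta_{ij}$, where the $\xi_{ij}$ are independent, lie in $[0,1]$ and have densities at most $1/\sigma$. Let $0<\varepsilon\le1/2$ and $\Lambda=\log(n/\varepsilon)$. With probability at least $1-e^{-n}$, every line $L$ satisfies*

$$\nu_\varepsilon(L)\le C\Big(\frac{\sqrt m\;n^{3/2}\Lambda^{3/2}}{\sigma}+mn\Lambda^4\Big). \tag{9}$$

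*Proof.* Take $\eta=1/\lceil30/\varepsilon\rceil$. For a normalized line,

$$c_ku_k(t)=w_k\bar\delta_k\,\frac{(x_k+ts_k,s_k)}{\|x_k+ts_k\|}\in[-1,1].$$

The comparison of this number with a threshold $\theta$ is decided by the signs of two polynomials in $(X,S)\in R^{2mn}$:

$$(x_k+ts_k,s_k),\qquad w_k^2\bar\delta_k^2(x_k+ts_k,s_k)^2-\theta^2\|x_k+ts_k\|^2.$$

Take all $k$, all multiples $t$ of $\eta$ in $[-1,1]$, and all multiples $\theta$ of $\eta/M$ in $[-1,1]$. These $O(M^2/\eta^2)$ polynomials of degree at most 4 divide the normalized lines into at most $\exp(Cmn\Lambda)$ classes. Choose a representative of each class. This choice does not depend on $\xi$.

For a line and its representative, the values $c_ku_k(t)$ differ by at most $\eta/M$ at the chosen points $t$. Both functions are monotone, so for every $\xi$

$$\int_{-1}^1|F-F^{\rm rep}|\,dt\le\sum_k\Big(\frac{2\eta}M+2\eta c_k+2\eta c_k^{\rm rep}\Big)\le6\eta.$$

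After smoothing the representative, the increments of the two functions $\varphi$ on subintervals of $[-1,1]$ differ by at most $14\eta$.

Suppose that (4) holds with $r>3$. The points $t_2,\dots,t_{2r-2}$ lie in $[-1,1]$, because $\varphi$ decreases to the left of this interval and increases to the right of it. So in $[-1,1]$ the function $\varphi$ rises and then falls by at least $30\eta$, at least $r-3$ times in succession. For the smoothed representative these rises and falls are at least $16\eta$. Its function $F$ is then at least $4\eta$ somewhere in each rise, and at most $-4\eta$ somewhere in each fall. Passing to the nearest grid points gives $Z\ge r-3$.

Apply Lemma 5 to every smoothed representative, with $p=\lceil Cmn\Lambda\rceil$ and $C$ large enough that the failure probabilities sum to at most $e^{-n}$. Since $\ell=O(\Lambda)$, we obtain (9). ∎

For one line fixed before the noise is drawn, no union over classes is needed. Lemma 5 then gives $\mathbf E\,\nu_\varepsilon(L)=O(n\ell/\sigma+\ell^3)$ with $\ell=\log(2/\varepsilon)$.

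**5. The exponent 3/2 is attained.** The idea is to send one group of points through another. Each moving point makes $F$ perform a random walk of order $n$ steps, which visits the vicinity of zero about $\sqrt n/\sigma$ times. The position of the next moving point is chosen to restart the walk at zero.

**Theorem 4.** *Let $n\ge5$, $w_{ij}=\bar\delta_{ij}=1$ and $0<\sigma\le1/2$. Let the $\delta_{ij}$ be independent and uniform on $[1-\sigma,1]$, so that they satisfy the triangle inequality. For every $m$, with probability at least $1-C/n$ there is a line with*

$$\nu_\varepsilon(L)\ge c\min\{n^2,\ n^{3/2}/\sigma\},\qquad\varepsilon=n^{-4}.$$

*Proof.* All points lie on one coordinate axis, and the line is not normalized. Put

$$q=\lfloor(n-2)/3\rfloor,\qquad A=2q(n-2q),\qquad\kappa=1-\sigma/2,\qquad\Delta=2\kappa/A.$$

Take $2q$ stationary points $\alpha_i=\min(i,q+1)\Delta$ and $n-2q$ moving points $t-b_j$. Below, $i$ indexes stationary points and $j$ indexes moving points. We have

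$$F(t)=\sum_{i,j}\big[t-\alpha_i-b_j-\delta_{ij}\operatorname{sign}(t-\alpha_i-b_j)\big].$$

Reserve two moving points. For the others, of which there are at least $q$, define

$$b_1=0,\qquad b_{j+1}=b_j+\frac2A\sum_i\delta_{ij}.$$

Since $2(1-\sigma)>\kappa$, we have $b_{j+1}-b_j>q\Delta$. Thus all collisions of point $j$ precede all collisions of point $j+1$.

Place one reserved point so that it collides very early, and the other so that it collides very late. The sum of their parameters $b$ remains free, and it changes $F$ by an arbitrary constant in the intervening time. Choose it so that $F(\Delta/2)=0$.

For $1\le i\le q$, consider the interval between the consecutive collisions $b_j+i\Delta$ and $b_j+(i+1)\Delta$. On it $F$ is linear with slope $A$ and rises by $2\kappa\ge3/2$. By the choice of $b_j$, its value at the midpoint is $2Q_{ij}$, where

$$Q_{ij}=\sum_{l\le i}(\kappa-\delta_{lj}).$$

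If $|Q_{ij}|\le1/8$, then $F$ runs from at most $-1/2$ to at least $1/2$. On this interval $\varphi=F^2/A+\mathrm{const}$. So it contains a minimum lying below both endpoint values by at least $1/(4A)\ge n^{-2}>\varepsilon W$. Consequently

$$\nu_\varepsilon(L)\ge\sum_{j\le q}Y_j,\qquad Y_j=\#\{1\le i\le q:\ |Q_{ij}|\le1/8\}.$$

The variables $Y_j$ are independent and identically distributed. Each $Q_{ij}$ has a symmetric unimodal density and variance $i\sigma^2/12$. Chebyshev's inequality and unimodality give

$$\Pr\{|Q_{ij}|\le1/8\}\ge c\min\{1,1/(\sigma\sqrt i)\}.$$

Hence $\mathbf EY_j\ge c\min\{q,\sqrt q/\sigma\}$.

Symmetry and unimodality also give $\Pr\{|z+Q_{ij}|\le1/8\}\le\Pr\{|Q_{ij}|\le1/8\}$ for every $z$. By independence of the increments,

$$\mathbf EY_j^2\le\mathbf EY_j+2(\mathbf EY_j)^2\le C(\mathbf EY_j)^2.$$

By Chebyshev's inequality, $\sum_{j\le q}Y_j\ge q\,\mathbf EY_1/2$ with probability at least $1-C/q$. ∎

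The depths in this proof strictly exceed $\varepsilon W$, so the bound holds on an open set of lines. Theorems 1, 3 and 4 combine as follows.

COROLLARY. *Fix $m$ and $\beta\ge4$, and put $\varepsilon=n^{-\beta}$. For the data of Theorem 4, with probability $1-O(1/n)$, the maximum of $\nu_\varepsilon(L)$ over all lines equals $\min\{n^2,n^{3/2}/\sigma\}$ up to a factor polylogarithmic in $n$.*

## REFERENCES

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, **18**, 3–15.

Defays, D. (1978). A short note on a method of seriation. *British Journal of Mathematical and Statistical Psychology*, **31**, 49–53.

Demaine, E., A. Hesterberg, F. Koehler, J. Lynch and J. Urschel (2021). Multidimensional scaling: approximation and complexity. arXiv:2109.11505.

Gabrielov, A., D. Novikov and B. Shapiro (2007). Mystery of point charges. *Proceedings of the London Mathematical Society*, **95**, 443–472.

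Greengard, L., and V. Rokhlin (1987). A fast algorithm for particle simulations. *Journal of Computational Physics*, **73**, 325–348.

Koiran, P., N. Portier and S. Tavenas (2015). A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation*, **68**, 195–214.

de Leeuw, J. (1984). Differentiability of Kruskal's stress at a local minimum. *Psychometrika*, **49**, 111–113.

Pollack, R., and M.-F. Roy (1993). On the number of cells defined by a set of polynomials. *Mathematika*, **40**, 209–214.

Rudelson, M., and R. Vershynin (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015(19), 9594–9617.

Song, M., D. Gonçalves, W.L. Jung, C. Lavor, A. Mucherino and H. Wolkowicz (2024). On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. arXiv:2408.07256.

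Spielman, D.A., and S.-H. Teng (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, **51**, 385–463.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.

Yan, L., and H. Zhao (2026). One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.

Žilinskas, A. (1996). A quadratically converging algorithm of multidimensional scaling. *Informatica*, **7**(2), 268–274.

Žilinskas, A., and A. Podlipskytė (2003). On multimodality of the SSTRESS criterion for metric multidimensional scaling. *Informatica*, **14**(1), 121–130.
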